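\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\XX}{\mathcal I}
\newcommand{\SX}{\mathcal S}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On Selectivity via One Template and One Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anselmi, Rosasco and Poggio proved that thresholded inner products, averaged over a compact group, determine a signal exactly up to the action of the group. Their proof rests on the Cram\'er--Wold theorem. We give a proof of a few lines which exhibits, for any two inequivalent signals, a template and a threshold that tell them apart. It uses only the expansion of a squared norm, compactness, and the invariance of the Haar measure. It applies to every compact group and every real Hilbert space.
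\end{abstract}

\section{Introduction}

This paper concerns the main theorem of Anselmi, Rosasco and Poggio \cite[Theorem~5]{ARP}, which makes precise a claim of \cite{Anselmi13}. A signal is compared with all the transformed copies of a template, and one records the fraction of the inner products that do not exceed a threshold. The theorem says that two signals produce the same records, for all templates and thresholds, exactly when they lie in the same orbit. That equivalent signals have equal records ({\em invariance}) is a change of variable. The substance is the converse ({\em selectivity}).

The proof in \cite{ARP} inverts three maps. Distribution functions determine laws on the line. These determine a law on $\R^d$, by the Cram\'er--Wold theorem \cite{CW}. Finally, that law determines the orbit, which is its support. The difficulty sits in the middle step, which is usually derived from uniqueness of Fourier transforms. There are proofs of that step without Fourier analysis, by Gaussian computations \cite{Walther} or by Crofton's measure and powers of the Laplacian \cite{LZ}. One could also pass from distribution functions to moments, and then use the separation of orbits by invariant polynomials, which rests on Weierstrass approximation (see e.g.\ \cite{Bandeira}). Each of these routes calls on a general uniqueness or approximation theorem.

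The work closest to ours concerns maxima in place of averages. Cahill, Iverson, Mixon and Packer \cite{CIMP} study the {\em max filter} $\max_g\scal{gI}{t}$. They expand a squared norm to relate it to the distance between orbits, and use the signals themselves as templates to test equivalence \cite[Lemma~2(f) and Section~3.2.4]{CIMP}. Mixon and Qaddura \cite[Theorem~5]{MQ} prove, using semialgebraic geometry, that $2d$ generic max filters separate the orbits of a compact group in $\R^d$. For finite groups, Balan and Tsoukanis \cite{BT} view the max filter as the top entry of the sorted list of inner products, a list equivalent to the distribution function. A proof of selectivity can be assembled from these ideas: identify the max filter with the right endpoint of each projected law, evaluate it with each of the two signals as template, and apply the distance formula.

Our proof cuts this down to a single measurement. The template is the longer of the two signals, normalized, and the threshold is the max filter of the other signal. One inequality then shows that the two records differ, and no law, support or norm has to be recovered. The geometry involved is that of \cite{CIMP}, and of the classical fact that a point of a set farthest from the origin is an exposed point. The contribution is the observation that this fact alone yields the theorem of \cite{ARP}, which we have not seen made elsewhere.

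Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:metric} gives a quantitative version, and Section~\ref{sec:end} some closing comments. Appendix~\ref{sec:mom} treats moments.

\section{Data Representations and Group Actions}\label{sec:def}

The data space $\XX$ is a real Hilbert space. The elements of its unit sphere $\SX$ are called templates.

\begin{ass}
$\G$ is a compact Hausdorff group with a unitary representation on $\XX$. That is, $\G$ acts by linear isometries, and $g\mapsto gI$ is continuous for each $I\in\XX$.
\end{ass}

The setting of \cite[Section~4.2]{ARP} is the special case where $\XX=\R^d$ and $\G$ is Abelian. We write $I\sim I'$ if $I'=gI$ for some $g\in\G$. The normalized Haar measure is denoted by $m$, or by $dg$ in integrals. It is a Borel probability measure on $\G$, invariant under left translations, right translations and inversion \cite[Chapter~2]{Folland}.

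\begin{definition}[Invariance and Selectivity]
A map $\Phi$ defined on $\XX$ is invariant if $I\sim I'$ implies $\Phi(I)=\Phi(I')$. It is selective if $\Phi(I)=\Phi(I')$ implies $I\sim I'$.
\end{definition}

The three representations introduced in \cite{ARP} are the following.

\begin{definition}[Orbit, Tomographic and CDF Representations]
Let $g$ be distributed according to $m$. For $I\in\XX$, let $P(I)$ be the law of $gI$, and let $\Psi(I)$ be the family of the laws of $\scal{gI}{t}$, $t\in\SX$. Let $\mu(I)$ be the family of their cumulative distribution functions (CDFs),
\begin{equation}\label{eq:def}
\mu^t(I)(b)=m\{g\in\G:\scal{gI}{t}\le b\},\qquad t\in\SX,\ b\in\R .
\end{equation}
\end{definition}

\section{Compact Group Selective Representations}\label{sec:main}

Theorems~\ref{thm:inv} and~\ref{thm:main} below together give Theorem~5 of \cite{ARP}, as well as Theorems~2 and~3 of that paper.

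\subsection{Invariance via a Change of Variable}

This half is standard, and the argument is that of \cite{ARP}. Let $H$ be the indicator function of $[0,\infty)$.

\begin{theorem}\label{thm:inv}
The representations $P$, $\Psi$ and $\mu$ are invariant, and
\begin{equation}\label{eq:pool}
\mu^t(I)(b)=\int H\bigl(b-\scal{I}{gt}\bigr)\,dg,\qquad I\in\XX,\ t\in\SX,\ b\in\R .
\end{equation}
\end{theorem}

\begin{proof}
If $g$ has law $m$, then so does $gh$ for every fixed $h\in\G$. Hence $P(hI)=P(I)$, and $\Psi$ and $\mu$ are functions of $P$. Since $\scal{gI}{t}=\scal{I}{g^{-1}t}$, the substitution $g\mapsto g^{-1}$ turns \eqref{eq:def} into \eqref{eq:pool}.
\end{proof}

\subsection{A Geometric Approach to Selectivity}

Take the smallest ball about the origin that contains two given distinct orbits. One of them lies on its boundary. A thin enough slice of the ball, cut off around a point of that orbit, misses the other orbit, and the CDF detects this.

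\begin{theorem}\label{thm:main}
For all $I,I'\in\XX$,
$$
I\sim I'\quad\Longleftrightarrow\quad\mu(I)=\mu(I').
$$
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:inv}. For the other, let $I\not\sim I'$ and assume by symmetry that $\nor{I'}\le\nor{I}$, so that $I\ne0$. Put
\begin{equation}\label{eq:choice}
t=\frac{I}{\nor{I}},\qquad b=\max_{g\in\G}\scal{gI'}{t}.
\end{equation}
By compactness the maximum is attained, say at $h$, and
$$
0<\nor{I-hI'}^2=\nor{I}^2+\nor{I'}^2-2b\nor{I}\le 2\nor{I}\bigl(\nor{I}-b\bigr).
$$
Thus $b<\nor{I}=\scal{I}{t}$, so the open set $U=\{g\in\G:\scal{gI}{t}>b\}$ contains the identity. Finitely many translates of $U$ cover the compact group $\G$, so $m(U)>0$. Therefore
\[
\mu^t(I)(b)=1-m(U)<1=\mu^t(I')(b).\qedhere
\]
\end{proof}

This completes the proof of the main theorem. Two consequences can be read off.

\begin{remark}[Orbit and Tomographic Representations]
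Each of $P(I)$ and $\Psi(I)$ determines $\mu(I)$, so $P$ and $\Psi$ are selective as well. These are Theorems~2 and~3 of \cite{ARP}. There they are steps towards the main theorem, while here they follow from it.
\end{remark}

\begin{remark}[Rectifiers]
Let $\sigma:\R\to\R$ be continuous, zero on $(-\infty,0]$ and positive on $(0,\infty)$, for instance $\sigma(a)=\max(a,0)$. With $t,b$ as in \eqref{eq:choice}, the invariant average $\int\sigma(\scal{gJ}{t}-b)\,dg$ is positive for $J=I$ and zero for $J=I'$. So these averages, taken over all templates and thresholds, also form a selective representation.
\end{remark}

\section{Further Developments: A Metric Estimate}\label{sec:metric}

Let $\XX=\R^d$, and let $u$ be the uniform probability measure on $\SX$. In \cite[Section~4.3]{ARP}, signals are compared through the averaged Kolmogorov--Smirnov distance
$$
D(I,I')=\int\sup_{b\in\R}\bigl|\mu^t(I)(b)-\mu^t(I')(b)\bigr|\,du(t).
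$$
The integrand is measurable, since by right continuity rational $b$ suffice. For $D$ to be positive on distinct orbits, a set of templates of positive measure must separate them. The same slices of the ball show this, with a bound that does not depend on the group. Let
$$
c(r)=u\{t\in\SX:\nor{t-e}<r\},\qquad r>0,
$$
be the measure of a spherical cap. It is positive and does not depend on $e\in\SX$.

\begin{theorem}\label{thm:metric}
If $I\not\sim I'$, then
$$
D(I,I')\ge c(r)>0,\qquad\text{where}\quad
r=\frac{\min_{g\in\G}\nor{I-gI'}}{2\max(\nor{I},\nor{I'})}.
$$
\end{theorem}

\begin{proof}
Swapping the signals, or multiplying both by the same positive number, changes neither $D$ nor $r$. So assume $\nor{I'}\le\nor{I}=1$. The orbits are then at distance $2r>0$. Put $b=1-r^2/2$.

For $t\in\SX$ and $\nor{x}\le1$ we have $\nor{x-t}^2\le2-2\scal{x}{t}$, with equality if $\nor{x}=1$. Hence $\scal{x}{t}>b$ implies $\nor{x-t}<r$, and the two conditions are equivalent if $\nor{x}=1$. By the triangle inequality, the half-space $\{x:\scal{x}{t}>b\}$ cannot meet both orbits. So for every $t$ at least one of $\mu^t(I)(b)$ and $\mu^t(I')(b)$ equals $1$. In either case,
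$$
\bigl|\mu^t(I)(b)-\mu^t(I')(b)\bigr|\ge1-\mu^t(I)(b)=m\{g:\nor{gI-t}<r\}.
$$
Integrating in $t$ and applying Fubini's theorem gives
\[
D(I,I')\ge\int u\{t:\nor{gI-t}<r\}\,dg=c(r).\qedhere
\]
\end{proof}

For fixed $d$, the bound is of order $r^{d-1}$ as $r\to0$. Related inequalities for arbitrary compactly supported measures, stated for Wasserstein distances, are the subject of quantitative Cram\'er--Wold theorems; see \cite{BG,NWS} and the references there.

\section{Discussion}\label{sec:end}

{\it Why Cram\'er--Wold is not needed.} That theorem must distinguish measures which share their support and differ only in how the mass is spread. The measures carried by distinct orbits live on disjoint compact sets. It is then enough to find a half-space to which one gives positive mass and the other gives none, and a point of largest norm supplies one.

\medskip\noindent
{\it The choice of template.} The pair $(t,b)$ in \eqref{eq:choice} depends on the two signals. This is all that selectivity requires, since $\mu$ records every template and every threshold. Whether a fixed finite set of templates serves all signals at once is a different question, studied in \cite{CIMP,MQ,BT}, and our argument does not address it.

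\appendix
\section{Selectivity Via Moments}\label{sec:mom}

Appendix~A of \cite{ARP} states a variant of the main theorem with the absolute moments $\int|\scal{I}{gt}|^n\,dg$ in place of the CDF. The absolute values must be removed: for the trivial group, $I\ne0$ and $-I$ are inequivalent but have the same absolute moments. The signed version follows from the template in \eqref{eq:choice}, without Carleman's condition.

\begin{theorem}
We have $I\sim I'$ if and only if $\int\scal{gI}{t}^n\,dg=\int\scal{gI'}{t}^n\,dg$ for all $t\in\SX$ and all integers $n\ge1$.
\end{theorem}

\begin{proof}
The moments are functions of $P$, hence invariant. Conversely, let $I\not\sim I'$ with $\nor{I'}\le\nor{I}=R$, and take $t,b$ from \eqref{eq:choice}, so that $-R\le b<R$. Fix $a\in(b,R)$. The set $V=\{g:\scal{gI}{t}>a\}$ is open and contains the identity, so $m(V)>0$ as before. Both $R+\scal{gI}{t}$ and $R+\scal{gI'}{t}$ are nonnegative. Hence, for $n$ large enough,
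$$
\int\bigl(R+\scal{gI}{t}\bigr)^n dg\ \ge\ m(V)(R+a)^n\ >\ (R+b)^n\ \ge\ \int\bigl(R+\scal{gI'}{t}\bigr)^n dg .
$$
By the binomial formula, the moments of some order between $1$ and $n$ differ.
\end{proof}

\end{document}
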